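# Fixed Partial Updates over Hamiltonian Networks: Exponential Lower Bounds for Static Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Randomly masking the coordinates of the incremental least-mean-square (ILMS) update slows it down only moderately. We determine what is lost when the updated coordinates are fixed, but are chosen, together with all gains, in full knowledge of the regressors. The regressors are static, with independent Gaussian entries, and there are $L$ unknowns. For a Hamiltonian network with $L$ measurements, we prove that, with high probability, every stable design with $S$ nonzero real gains, transient amplification $\Omega$ and time constant $\tau$ satisfies
$$\log(L\Omega\tau)\,\log^{12}(L\Omega)\ge cL^2/S .$$
The step-sizes and the cycle are unrestricted. A construction matches this bound up to logarithmic factors in the exponent. Thus, with $M$ coordinates per measurement and polynomial transients, the best time constant is exponential in $L/M$, up to such factors, whereas random masks need only polynomial time. We also prove a stretched-exponential bound for linear time-invariant strategies with arbitrary memory and topology. It assumes that each node forms one residual per iteration and that one node sees sufficiently many directions that the others do not.

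**Keywords:** adaptive estimation; coordinate-descent; incremental algorithm; lower bounds; random matrices

## 1. Introduction

In an incremental network, an estimate travels around a Hamiltonian cycle and each node corrects it using its own data [2]. A full correction changes all $L$ coordinates. Partial-update methods change only a few, either to save work or because a node cannot reach the others.

Khalili et al. [1] studied the coordinate-descent ILMS (CD-ILMS) algorithm, which drops each coordinate independently with probability $\pi$. For temporally white regressors and small step-sizes, they found that convergence is slower by the factor $1/(1-\pi)$, so that the total work is unchanged. A blind choice of coordinates therefore breaks even, and one would expect an informed choice to do better. We ask how well the best fixed choice can do. Unlike [1], we consider sensors whose regressors are constant in time and need not determine the unknown individually.

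Several selection rules have been studied. Periodic and sequential updates appear in [4], stochastic updates in [5], and random masks for diffusion networks in [3]. The M-max rule [6] selects the largest regressor entries, which gives a fixed mask at a static sensor. Particular greedy rules can diverge [7], but such examples do not limit an optimized design. Indeed, Fisher and Fuller [8] showed that a diagonal gain can stabilize any real matrix with nonzero leading principal minors; see also [9]. One fixed coordinate per measurement is thus enough for convergence. These results do not determine how fast it can be.

The closest lower bound we know is that of Dereziński, Epperly and Meyer [10]. They prove that a solver without access to the transpose needs order $L$ matrix–vector products. Their model excludes coefficients precomputed from the matrix, and no bound in it can exceed $L$. Limits on local dynamic feedback in lattice networks are given in [11]. We know of no published superpolynomial bound for optimized sparse gains.

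The contributions are as follows.

1. For linear time-invariant strategies with memory and $S$ nonzero coefficients, we prove that the product of the number of measurements, the amplification and the convergence time is at least $\exp(c(n^2/S)^{1/13})$. Here $n$ is the number of directions seen by one node only (Theorem 1).
2. For incremental networks with $L$ measurements and any number of nodes up to $L$, we prove the bound in the abstract (Theorem 2). Polynomial time with polynomial transients requires $S\ge cL^2/\log^{13}L$, so the gain must be nearly dense.
3. We show that the exponent $L^2/S$ is correct up to logarithmic factors (Corollary 1), and that CD-ILMS needs only polynomial time on the same data (Proposition 3).

Both lower bounds rest on Proposition 1. It shows that any one controller, of any order, is extremely unlikely to invert a Gaussian matrix quickly. Its first step uses concentration of regularized determinants, an idea from [13,14]. The main step follows the dominant degree of the determinant through the frequency domain.

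Section 2 describes the algorithms, Section 3 proves the lower bounds, Section 4 compares them with achievable rates, and Section 5 concludes.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\rho(\cdot)$ is the spectral radius, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $L$ is sufficiently large and $\Lambda=e^\lambda$.

## 2. Algorithm Description

Node $k=1,\dots,K$ observes $d_k(t)=U_kw^o+v_k(t)$, where $w^o\in\mathbb R^L$ and $U_k\in\mathbb R^{L_k\times L}$. Stacking the $U_k$ in cycle order gives $A\in\mathbb R^{N\times L}$, where $N=\sum_kL_k\ge L$.

### 2.1. Incremental Adaptation with a Fixed Gain

Starting from $\psi_0^{(t)}=w_{t-1}$, the nodes compute
$$\psi_k^{(t)}=\psi_{k-1}^{(t)}+B_k\big(d_k(t)-U_k\psi_{k-1}^{(t)}\big),\qquad w_t=\psi_K^{(t)}.\tag{1}$$
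Let $B=[B_1,\dots,B_K]$ have $S$ nonzero entries. Entry $(l,i)$ is nonzero when measurement $i$ updates coordinate $l$.

ILMS has $B_k=\mu_kU_k^{\mathsf T}$. A fixed diagonal mask $\Pi_k$ gives $B_k=\mu_k\Pi_kU_k^{\mathsf T}$. We allow arbitrary real entries, so (1) also includes Gauss–Seidel with any relaxation parameters and, for $K=1$, Richardson iteration with any sparse approximate inverse.

Put $Q_k=I-B_kU_k$, extend this sequence periodically, and let $Q=Q_K\cdots Q_1$. A design is *stable* if $\rho(Q)<1$. Its time constant and transient amplification are
$$\tau=\frac1{1-\rho(Q)},\qquad \Omega=\sup_{j\ge i}\|Q_j\cdots Q_{i+1}\|,$$
where the empty product is $I$.

### 2.2. Coordinate-Descent Incremental Adaptation

CD-ILMS uses the gain $\mu\Pi_{k,t}U_k^{\mathsf T}$ in (1). The diagonal entries of the masks $\Pi_{k,t}$ are independent, and equal one with probability $p=1-\pi$ and zero otherwise.

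### 2.3. Time-Invariant Cooperation with Memory

More generally, let the network have a state $\xi_t$ of any finite dimension:
$$\xi_{t+1}=F\xi_t+\sum_{k=1}^K B_k\big(d_k(t)-U_kJ_k\xi_t\big).\tag{2}$$
Node $k$ forms one residual per iteration, at its local estimate $J_k\xi_t$. This includes diffusion, consensus and pipelined incremental strategies with fixed masks, with or without momentum or other linear filters. The transition matrix is $T=F-\sum_kB_kU_kJ_k$.

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

**Assumption 1.** *The regressor entries are independent standard Gaussian variables and are constant in time. The noise is zero-mean and independent of the regressors and masks.*

**Assumption 2.** *All design coefficients are real. Their values and positions may depend arbitrarily on the regressors.*

The mean error obeys the noise-free recursion, so we set the noise to zero.

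When $N=L$, the following event has probability at least $1-2L^{-3/2}$:
$$\|A\|_F\le2L,\quad\text{and every leading principal submatrix has inverse of norm at most }L^4.\tag{3}$$
Indeed, each row of the inverse of a square Gaussian matrix has norm distributed as $1/|\mathcal N(0,1)|$, and a union bound applies.

We use three published facts.

- **(F1)** [15, Theorems 5.5 and 5.6] If $f$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\log \mathsf Ee^f\le \mathsf Ef+b^2/2$ and $\mathrm{Prob}(f-\mathsf Ef\ge u)\le e^{-u^2/(2b^2)}$.
- **(F2)** [16] For $j\le r/2$, the $j$-th smallest singular value of an $r\times r$ standard Gaussian matrix lies in $[cj/\sqrt r,\,Cj/\sqrt r]$ with probability at least $1-Ce^{-cj^2}$.
- **(F3)** [17, Theorem 6.2.1] A list of $r$ real polynomials of degree at most $d$ in $S$ variables, $r\ge S\ge2$, has at most $(50dr/S)^S$ sign patterns in $\{-,0,+\}^r$.

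### 3.2. Determinant Analysis

Let $Z\in\mathbb C^{n\times m}$ with $n\le m$. Write $y_i=\sigma_i(Z)^2$ and
$$a_l(Z)=l!\,e_l(y_1,\dots,y_n),\qquad 0\le l\le n,$$
where $e_l$ is the elementary symmetric polynomial. For a standard Gaussian $G\in\mathbb R^{m\times n}$, the Cauchy–Binet formula shows that $a_l$ is the mean square of the part of $\det(I+ZG)$ of degree $l$ in $G$. Let $\deg Z$ be the smallest index maximizing $a_l(Z)$.

The identity $(l+1)e_{l+1}=\sum_{|\mathcal I|=l}\big(\prod_{i\in\mathcal I}y_i\big)\sum_{i\notin\mathcal I}y_i$ gives
$$a_l\sum_{i>l}y_i\le a_{l+1}\le a_l\|Z\|_F^2.\tag{4}$$
By Newton's inequalities, $e_l/\binom nl$ is log-concave in $l$. The remaining factor $n!/(n-l)!$ in $a_l$ has logarithmic second differences at most $-1/n$. Hence
$$a_l\le a_{\deg Z}\exp\Big(-\frac{j(j-1)}{2n}\Big),\qquad j=|l-\deg Z|.\tag{5}$$

**Lemma 1.** *Fix $Z$, $\Lambda\ge\max(m,3)$ and $n^{-1/3}\le\delta\le1$. Outside an event of probability at most $2e^{-\delta^4n^2/2}$, the following holds. If $I+ZG$ is invertible and $\widehat Z=(I+ZG)^{-1}Z$ has norm at most $\Lambda^2$, then*
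$$\Big|\log|\det(I+ZG)|^2-\log\max_la_l(Z)\Big|\le60\lambda\delta n.\tag{6}$$

**Proof.** For $\eta>0$ define
$$g_\eta=\log\det\big(\eta^2ZZ^*+(I+ZG)(I+ZG)^*\big).$$
The matrix inside is positive definite, since $v^*Z=0$ implies $v^*(I+ZG)=v^*$.

First suppose that $Z$ has rank $n$, and write $Z=X^{-1}Y$ with $YY^*=I_n$. Then
$$g_\eta=-\log|\det X|^2+\sum_i\log\big(\eta^2+\sigma_i(X+YG)^2\big).$$
The function $\sigma\mapsto\log(\eta^2+\sigma^2)$ is $1/\eta$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Thus $g_\eta$ is $\sqrt n/\eta$-Lipschitz in $G$.

The coefficient of $\eta^{2j}$ in $|\det X|^2e^{g_\eta}$ is the sum of the squared moduli of the minors of $X+YG$ of order $n-j$. Their expectations depend only on the means and covariances of the independent columns of $YG$, which are $0$ and $I$. We may therefore replace $YG$ by a standard Gaussian matrix. A minor of $X$ of order $n-l$ lies in $\binom lj^2$ minors of order $n-j$, and contributes to each with weight $(l-j)!$. It follows that
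$$\mathsf Ee^{g_\eta}=\sum_la_l\sum_{j\le l}\binom lj\frac{\eta^{2j}}{j!}.$$
This identity and the Lipschitz bound extend to all $Z$ by continuity. The inner sum lies between $1$ and $e^{2\eta\sqrt n}$.

Take $\eta=\delta\sqrt n$ and $d=\log\sum_la_l$. By (F1) and $\delta^{-2}\le\delta n$, outside an event of the stated probability,
$$g_\eta\ge d-2\delta n,\qquad g_{2\eta}\le d+5\delta n.$$
Put $\phi=\log|\det(I+ZG)|^2$ and $x_i=\eta^2\sigma_i(\widehat Z)^2\le\Lambda^5$. Then $g_\eta=\phi+\sum_i\log(1+x_i)$. Considering $x\le1$ and $1<x\le\Lambda^5$ separately gives
$$\log(1+x)\le7\lambda\log\frac{1+4x}{1+x}.$$
Therefore $0\le g_\eta-\phi\le7\lambda(g_{2\eta}-g_\eta)\le49\lambda\delta n$. Finally, $0\le d-\log\max_la_l\le\log(n+1)\le\delta n$. These bounds give (6). □

### 3.3. Stability Analysis of a Gaussian Loop

Let $\mathcal R=\{\zeta:0\le\operatorname{Re}\zeta\le\ell,\ |\operatorname{Im}\zeta|\le1\}$. Its *near end* is the part with $\operatorname{Re}\zeta\le2$, and its *far end* is the part with $\operatorname{Re}\zeta\ge\ell-2$. In the applications, $\zeta$ is a logarithmic frequency and the far end is close to steady state.

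Let $W_0(\zeta)$ be a deterministic square matrix, holomorphic near $\mathcal R$. Let $P,R$ be constant matrices, and let $G\in\mathbb R^{m\times n}$ be standard Gaussian. Define
$$W=W_0+PGR,\qquad Z=RW_0^{-1}P,\qquad\widehat Z=RW^{-1}P.$$
Where both inverses exist,
$$\det W=\det W_0\det(I+ZG),\qquad \widehat Z=(I+ZG)^{-1}Z,\qquad Z=(I-\widehat ZG)^{-1}\widehat Z.\tag{7}$$
Let $\mathcal E$ be the event that

- $\|G\|\le\Lambda$;
- $W$ is invertible and $\|\widehat Z\|\le\Lambda^2$ throughout $\mathcal R$;
- $\|\widehat Z\|\le\Lambda^{-2}$ on the near end.

**Proposition 1 (Gaussian Loop).** *Fix $\theta\in(0,1]$ and let $\Lambda$ be sufficiently large in terms of $\theta$. Suppose that $\lambda^{10}\le n\le m\le\Lambda$ and $4\le\ell\le13\lambda$.*

*(a) If $\deg Z\ge\theta n$ at every point of the far end where $W_0$ is invertible, then $\mathrm{Prob}(\mathcal E)\le\exp(-c\theta^8n^2/\lambda^{12})$.*

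*(b) The probability that $\mathcal E$ holds and $\|I-\widehat ZG\|\le\Lambda^{-2}$ on the far end is at most $\exp(-cn^2/\lambda^{12})$.*

**Proof.** We may assume that $\mathcal E$ is nonempty. Any $G\in\mathcal E$ has $\|\widehat ZG\|\le1/\Lambda$ on the near end. There, $W_0$ is consequently invertible and $\|Z\|\le2\Lambda^{-2}$, so $\deg Z=0$ by (4). In particular, $W_0$ is singular at only finitely many points of $\mathcal R$.

*Step 1: subharmonic coefficients.* Let $D_l(\zeta)$ be the sum of the squared moduli of the coefficients of degree $l$ in the polynomial $G\mapsto\det(W_0+PGR)$. These coefficients are holomorphic, so $\log D_l$ is subharmonic or identically $-\infty$. Also, $D_l=|\det W_0|^2a_l(Z)$ wherever $Z$ is defined.

On $\mathcal E$, the function $\phi=\log|\det W|^2$ is harmonic. If $G'$ is an independent copy of $G$, then throughout $\mathcal R$,
$$\sum_lD_l=e^\phi\,\mathsf E_{G'}\big|\det(I+\widehat Z(G'-G))\big|^2\le e^\phi\Lambda^{Cn}.\tag{8}$$

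*Step 2: good points.* Set $\delta=c_0\theta^2/\lambda^3$, with $c_0$ a small constant, and $\Delta=60\lambda\delta n$. Call $\zeta$ *good* if $W_0(\zeta)$ is invertible and
$$|\phi(\zeta)-\max_l\log D_l(\zeta)|\le\Delta.$$
By Lemma 1, Fubini's theorem and Markov's inequality, the probability that $\mathcal E$ holds and the remaining points have area greater than $\Lambda^{-2}$ is at most
$$4\ell\Lambda^2e^{-\delta^4n^2/2}\le\exp(-c\theta^8n^2/\lambda^{12}).$$
To prove (a), it suffices to derive a contradiction when $\mathcal E$ holds and this area is at most $\Lambda^{-2}$.

*Step 3: the degree changes slowly.* Let $\mathcal D_i$ be the disc of radius $1/8$ centered at $1+i/4$, for $0\le i\le\lfloor4(\ell-2)\rfloor$. The first disc lies in the near end and the last in the far end. Choose a good point $\zeta_0\in\mathcal D_0$.

Given a good point $\zeta_i\in\mathcal D_i$, put $l_i=\deg Z(\zeta_i)$ and
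$$h=\phi+\Delta-\log D_{l_i}.$$
This function is superharmonic and satisfies $h(\zeta_i)\le2\Delta$. It is nonnegative at good points, and at least $-Cn\lambda$ everywhere by (8).

The disc of radius $1/2$ about $\zeta_i$ lies in $\mathcal R$ and contains $\mathcal D_{i+1}$. By the mean-value inequality, the integral of $h$ over its good points is at most $2\Delta+Cn\lambda\Lambda^{-2}\le3\Delta$. The good part of $\mathcal D_{i+1}$ has area at least $1/25$, so it contains a point $\zeta_{i+1}$ with $h(\zeta_{i+1})\le75\Delta$.

At this point, $\max_l\log D_l-\log D_{l_i}\le75\Delta$. Inequality (5) gives
$$|l_{i+1}-l_i|\le1+\sqrt{150n\Delta}.$$
Since $l_0=0$, the last degree is at most $52\lambda(1+n\sqrt{9000\lambda\delta})$. This is less than $\theta n$ when $c_0$ is small, which contradicts the hypothesis of (a).

*Step 4: proof of (b).* If the event in (b) is nonempty, take any $G$ in it. On the far end, $\sigma_n(\widehat Z)\ge1/(2\Lambda)$. By (7), $\sigma_n(Z)\ge\Lambda/2$ wherever $Z$ is defined there, so $\deg Z=n$ by (4). Since $Z$ is deterministic, (a) applies with $\theta=1$. □

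### 3.4. Strategies with Memory

Let node 1 hold the most measurements, and put $n=L-(N-L_1)$. If $n\ge1$, the other nodes leave $n$ directions undetermined. We have $n=L$ when $K=1$, for every $N\ge L$. We have $n\ge L/K$ when $N=L$.

**Theorem 1 (Time-Invariant Strategies).** *Let Assumptions 1 and 2 hold and let $n\ge1$. With probability at least $1-1/L$, the following holds simultaneously for all strategies (2). Suppose that*

- *the matrices $F,B_k,J_k$ have $S$ nonzero entries in total;*
- *these matrices and all powers $T^t$, $t\ge0$, have norm at most $\Omega$;*
- *$\|T^{\bar\tau}\|\le1/2$ for an integer $\bar\tau\ge1$;*
- *with noise-free data, $J_1\xi_t\to w^o$ for every $w^o$.*

*Then*
$$N\Omega\bar\tau\ge\exp\big(c\,(n^2/S)^{1/13}\big).$$

**Proof.** Since $J_1$ has rank $L$, we have $S\ge L$. We may assume that $S\le n^2$ and, after deleting unused state coordinates, that the state has dimension at most $2S$. We work on the event $\|A\|_F\le2N$, which fails with probability at most $e^{-N^2/2}$.

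Choose an $L\times n$ matrix $V$, depending only on $U_2,\dots,U_K$, with orthonormal columns in their common kernel. Condition on these regressors and on $U_1(I-VV^{\mathsf T})$. Then $G=U_1V$ is standard Gaussian. The matrix $W(z)=(1+z)I-T$ has the form used in Section 3.3, with $P=B_1$ and $R=V^{\mathsf T}J_1$. Convergence for $w^o$ in the range of $V$ gives $\widehat Z(0)G=I$.

If $|\arg z|\le1$, then $|1+z|\ge1+|z|/2$. The Neumann series therefore yields
$$\|W(z)^{-1}\|\le2\Omega\min(\bar\tau,1/|z|).$$
Let $\lambda=\lceil10\log(N\Omega\bar\tau)\rceil$, and round all coefficients toward zero to multiples of $\Lambda^{-4}$. This changes $T$ by at most $CN^3\Omega\Lambda^{-4}$. By the resolvent identity, the rounded design has $W(z)$ invertible in the same sector, with
$$\|\widehat Z(z)\|\le\Lambda\min(1,1/|z|),\qquad\|I-\widehat Z(z)G\|\le\Lambda(|z|+\Lambda^{-4}).\tag{9}$$

Suppose that $S\lambda^{13}\le c_1n^2$ for a small constant $c_1$. Then $n\ge\lambda^{10}$. Apply Proposition 1(b) with $z=\Lambda^4e^{-\zeta}$ and $\ell=8\lambda$. For a fixed rounded design, (9) and $\|G\|\le\Lambda$ hold with probability at most $\exp(-cn^2/\lambda^{12})$.

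There are at most $e^{CS\lambda}$ rounded designs. For small $c_1$, the union of these events has probability at most $e^{-S\lambda}$. Summing over integers $S\ge L$ and $\lambda\ge1$ gives at most $Ce^{-L}$. Outside this exceptional event, every strategy has $\lambda^{13}>c_1n^2/S$, which proves the theorem. □

### 3.5. Incremental Strategies

Theorem 1 gives no information when every node holds a single measurement. The next theorem includes that case and has a sharper exponent.

**Theorem 2 (Hamiltonian Networks).** *Let Assumptions 1 and 2 hold and let $N=L$. With probability at least $1-1/L$, every stable design (1) satisfies*
$$\log(L\Omega\tau)\,\log^{12}(L\Omega)\ge c\,\frac{L^2}{S}.\tag{10}$$
*This holds simultaneously for all gains, all assignments of measurements to nodes, and all cycle orders. In particular, $L\Omega\tau\ge\exp(c(L^2/S)^{1/13})$.*

The proof turns stability into a resolvent inequality, bounds its probability for one gain, and then counts the gains.

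Let $\mathcal L(X)$ retain entry $(i,j)$ of $X$ if measurement $j$ belongs to an earlier node than measurement $i$, and set the other entries to zero. Then $\|\mathcal L(X)\|\le\|X\|_F$. Put $H=I+\mathcal L(AB)$. If a cycle starts with error $x$, its stacked residuals $e$ satisfy $He=Ax$, and it ends with error $x-Be$. Thus
$$Q=I-BH^{-1}A,\qquad\det H=1.\tag{11}$$
A stable design therefore has $B$ invertible and $S\ge L$.

For $\Lambda\ge L$, call $(A,B)$ *$\Lambda$-regular* if $\|A\|_F,\|B\|,\|H\|\le\Lambda$ and
$$\|zHy+ABy\|\ge\Lambda^{-1}\|(zy,By)\|\tag{12}$$
for all $y\in\mathbb C^L$ and all $z$ with $|\arg z|\le1$ and $\Lambda^{-L}\le|z|\le\Lambda^5$.

**Lemma 2.** *Suppose that $\|A\|_F\le2L$ and $\|A^{-1}\|\le L^4$. If the design is stable and $\Lambda\ge(L\Omega)^7$, then $\|A\|_F,\|B\|,\|H\|\le\Lambda/2$, and (12) holds with $2/\Lambda$ in place of $1/\Lambda$.*

**Proof.** Each $U_k$ has a right inverse of norm at most $L^4$, and $\|B_kU_k\|\le2\Omega$. Hence $\|B\|\le2\Omega L^{9/2}$, and $\|H\|\le1+2L\|B\|$.

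The block rows of $\widetilde A=H^{-1}A$ are $U_kQ_{k-1}\cdots Q_1$, so $\|\widetilde A\|\le2L\Omega$. Let
$$f=zHy+ABy,\qquad x=z\big((1+z)I-Q\big)^{-1}A^{-1}f.$$
The Neumann series gives $\|x\|\le2\Omega L^4\|f\|$. From $(zI+B\widetilde A)By=B\widetilde AA^{-1}f$ we obtain $By=A^{-1}f-x$, and then $zy=\widetilde Ax$. Thus $\|(zy,By)\|\le7L^5\Omega^2\|f\|\le\Lambda\|f\|/2$. □

**Lemma 3.** *Fix the assignment and the cycle. Let $\Lambda\ge L$ and $1\le s\le L/\lambda^{11}$. For a deterministic $B$ with $\|B\|\le\Lambda$ and $|\det B|\ge\Lambda^{-sL}$,*
$$\mathrm{Prob}\big((A,B)\text{ is }\Lambda\text{-regular}\big)\le\exp\Big(-\frac{cL^2}{s\lambda^{12}}\Big).$$

**Proof.** Let $q=\lceil\alpha L\rceil$, where the absolute constant $\alpha\le1/100$ is chosen in Case 2.

*Case 1: more than $q$ singular values of $B$ are below $\Lambda^{-3}$.* We apply Proposition 1 at many separated time scales.

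Write $B=\sum_i\sigma_iv_iu_i^{\mathsf T}$ and $V=[v_1,\dots,v_L]$. The vectors $Av_i$ are independent and standard Gaussian. For $j\ge3$ let
$$\mathcal I_j=\{i:\Lambda^{-j-1}\le\sigma_i<\Lambda^{-j}\},\qquad n_j=|\mathcal I_j|.$$
Put $s'=\lceil4s/\alpha\rceil$. The determinant bound shows that at most $(s+1)L/s'\le\alpha L/2$ singular values are below $\Lambda^{-s'}$. The groups with $j<s'$ and $n_j<\lambda^{10}$ contain at most $s'\lambda^{10}\le\alpha L/4$ indices. Hence there is a set $\mathcal J$ of integers $j<s'$, all congruent modulo 9, such that $n_j\ge\lambda^{10}$ and $\sum_{\mathcal J}n_j\ge\alpha L/36$. By Cauchy–Schwarz,
$$\sum_{j\in\mathcal J}n_j^2\ge cL^2/s.\tag{13}$$

Fix $j\in\mathcal J$ and write $r=\Lambda^{-j}$. Define
$$H^0=I+\mathcal L\Big(\sum_{\sigma_i\ge\Lambda^{-3}}\sigma_iAv_iu_i^{\mathsf T}\Big),\qquad A^{(j)}=\sum_{\sigma_i\ge r\Lambda^{-9}}Av_iv_i^{\mathsf T}.$$
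Take $z=r\Lambda^4e^{-\zeta}$ and $\ell=10\lambda$. Regularity implies $\|H-H^0\|\le\Lambda^{-2}$ and $\|(A-A^{(j)})By\|\le\Lambda^{-2}\|zy\|$. It therefore implies the event $\mathcal E_j$ that $\|A^{(j)}\|_F\le\Lambda$, $\|H^0\|\le2\Lambda$, and
$$\|zH^0y+A^{(j)}By\|\ge\frac1{2\Lambda}\|(zy,By)\|\quad\text{for all }y\text{ and all }\zeta\in\mathcal R.\tag{14}$$

Condition on all $Av_i$ with $i\notin\mathcal I_j$, and let $G$ consist of the remaining columns. Let $R$ select the coordinates in $\mathcal I_j$. Then
$$W=(zH^0B^{-1}+A^{(j)})V=W_0+GR,$$
with $W_0$ deterministic and $P=I$. Substituting $y=B^{-1}Vx$ in (14), and using $\|y\|\ge\|Rx\|/r$, shows that $W$ is invertible and
$$\|\widehat Z\|\le2\Lambda\min(1,r/|z|).$$
Moreover,
$$I-\widehat ZG=z\widehat ZH^0B^{-1}VR^{\mathsf T},$$
and this matrix has norm at most $4\Lambda^3|z|/r$. Proposition 1(b) bounds the conditional probability of $\mathcal E_j$ by $\exp(-cn_j^2/\lambda^{12})$.

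For $j'\le j-9$, the event $\mathcal E_{j'}$ does not involve the columns in $\mathcal I_j$. Conditioning successively, starting with the largest $j$, therefore multiplies these bounds. Inequality (13) completes this case.

*Case 2: at most $q$ singular values of $B$ are below $\Lambda^{-3}$.* Here the dependence of $H$ on $A$ cannot be neglected. We find a large block of $A$ on which $H$ does not depend.

Let $m=\lceil L/2\rceil$ and $n=L-m$. Choose an orthogonal $V=[V_1,V_2]$ such that the $m$ columns of $V_2$ span the first $m$ columns of $B$. Write
$$AV=\begin{bmatrix}G&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_0=\begin{bmatrix}0&A_{12}\\A_{21}&A_{22}\end{bmatrix},$$
where $G$ is $m\times n$. The four blocks are independent. The first $m$ rows of $\mathcal L(AB)$ involve only the first $m$ columns of $B$. Consequently, **$H$ does not depend on $G$**.

Condition on the other three blocks, and set
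$$W=(zHB^{-1}+A)V=W_0+PGR,\qquad W_0=A_0+zHB^{-1}V,$$
with $P=[I_m,0]^{\mathsf T}$ and $R=[I_n,0]$. Regularity gives $\|W^{-1}\|\le\min(\Lambda,\Lambda^2/|z|)$. With $z=\Lambda^5e^{-\zeta}$ and $\ell=13\lambda$, it therefore implies $\mathcal E$. It remains to bound $\deg Z$ on the far end. We may assume that $\|H\|,\|A_{22}\|\le\Lambda$.

By (F2), except with probability $Ce^{-cq^2}$, each of the square matrices $A_{12}$ and $A_{21}$ has at most $q$ singular values below $1$, and has $20q$ singular values at most $Cq/\sqrt L$. Compress $A_{22}$ to the corresponding left singular subspace of $A_{21}$ and right singular subspace of $A_{12}$. The result is a $20q\times20q$ standard Gaussian matrix. Except with probability $Ce^{-cq^2}$, it has $10q$ singular values at least $c\sqrt q$. Since $RA_0^{-1}P=-A_{21}^{-1}A_{22}A_{12}^{-1}$, we obtain
$$\sigma_{10q}(RA_0^{-1}P)\ge cLq^{-3/2},\tag{15}$$
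with $c$ independent of $\alpha$.

Form $A_0'$ by raising to $1$ those singular values of $A_{12}$ and $A_{21}$ that are smaller. Then $A_0'-A_0$ has rank at most $2q$, and $\|(A_0')^{-1}\|\le2\Lambda$.

On the far end, $zHB^{-1}V$ is the sum of a matrix of rank at most $q$ and a matrix $E$ of norm at most $e^2\Lambda^{-4}$. Compare successively the inverses of $W_0$, $A_0'+E$, $A_0'$ and $A_0$. Wherever $W_0$ is invertible, $W_0^{-1}-A_0^{-1}$ is the sum of a matrix of rank at most $5q$ and one of norm at most $1/\Lambda$. Hence (15) gives $\sigma_{5q}(Z)\ge cLq^{-3/2}$.

For $l\le4q$, it follows that
$$\sum_{i>l}\sigma_i(Z)^2\ge c(L/q)^2>1,$$
once $\alpha$ is small enough. By (4), $\deg Z\ge4q\ge\alpha n$. Proposition 1(a) now bounds the probability of regularity by $\exp(-cL^2/\lambda^{12})+Ce^{-cq^2}$, which suffices. □

Rounding the entries of $B$ would require a precision that grows with $s$, and would lose the exponent in (10). We approximate the graphs $\{(ry,By)\}$ instead.

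**Lemma 4.** *Let $\Lambda\ge L$ and $L\le S\le L^2$. The matrices with $S$ nonzero entries and norm at most $\Lambda$ can be divided into $e^{CS\lambda}$ classes with the following property. If $(A,B)$ satisfies the conclusion of Lemma 2 and $B'$ is in the class of $B$, then $(A,B')$ is $\Lambda$-regular.*

**Proof.** For $r=\Lambda^j$, $j=-L,\dots,5$, the orthogonal projector onto $\{(ry,By)\}$ is
$$\Gamma_r(B)=\begin{bmatrix}rI\\B\end{bmatrix}(r^2I+B^{\mathsf T}B)^{-1}\begin{bmatrix}rI&B^{\mathsf T}\end{bmatrix}.$$
Fix one of the at most $L^{2S}$ supports. Compare every entry of $B$ and of each $\Gamma_r(B)$ with every multiple of $\Lambda^{-6}$ in $[-\Lambda,\Lambda]$. After clearing the positive denominators, these are at most $\Lambda^C$ polynomial sign tests of degree at most $2L$ in $S$ variables. By (F3), the supports and sign patterns define at most $e^{CS\lambda}$ classes.

Within a class, $\|\Gamma_r(B)-\Gamma_r(B')\|\le2L\Lambda^{-6}$. Also $\|H-H'\|\le\Lambda^{-4}$, where $H'=I+\mathcal L(AB')$.

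Given $z$ and $y'$, choose $r$ with $r\le|z|\le r\Lambda$, and define $y$ by $(ry,By)=\Gamma_r(B)(ry',B'y')$. The vectors $v=(zy,By)$ and $v'=(zy',B'y')$ satisfy $\|v-v'\|\le2\Lambda^{-4}\|v'\|$. Therefore
$$\|[H',A]v'\|\ge\frac2\Lambda\|v\|-3\Lambda^{-3}\|v'\|\ge\frac1\Lambda\|v'\|.$$
The norm conditions also hold. □

**Proof of Theorem 2.** For integers $S\in[L,L^2]$ and $\lambda\ge\log L$, put
$$s=\frac{c_1L^2}{S\lambda^{13}}.$$
If $s\ge1$, select from each class of Lemma 4 one matrix with $|\det B|\ge\Lambda^{-sL}$, when there is one. There are at most $L^L$ choices of assignment and cycle order. By Lemma 3, for small $c_1$, the probability that some selected matrix is regular for some such choice is at most
$$L^Le^{CS\lambda}e^{-cS\lambda/c_1}\le e^{-S\lambda}.$$
Summing over $S$ and $\lambda$ shows that, with probability at least $1-1/L$, none is regular and (3) holds.

Now take any stable design and set $\lambda=\lceil7\log(L\Omega)\rceil$. If $s<1$, then (10) is immediate. Otherwise, Lemmas 2 and 4 force $|\det B|<\Lambda^{-sL}$. By (11),
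$$\tau^{-L}\le|\det(I-Q)|=|\det B|\,|\det A|\le\Lambda^{(1-s)L}.$$
Thus $\log\tau+\lambda\ge c_1L^2/(S\lambda^{12})$, which gives (10). □

**Remark 1.** Some account of transients is natural here. If complex gains are allowed, a diagonal $B$ can make $I-BA$ nilpotent whenever all principal minors of $A$ are nonzero [12]. We do not claim a bound on $\tau$ that is independent of $\Omega$.

## 4. Further Insight into Partial Updates

### 4.1. Convergence Rate

The next construction is a block version of the time-scale separation in [8,9], with explicit control of the transients.

**Proposition 2 (Achievability).** *Let $N=L$ and suppose that (3) holds. For every integer $1\le M\le L$, there is a stable design in which each measurement updates at most $M$ coordinates, with $\Omega\le L^{C_0}$ and $\tau\le L^{CL/M}$. Here $C_0$ is an absolute constant.*

**Proof.** Split the indices into $b=\lceil L/M\rceil$ consecutive blocks of size at most $M$. Write $A=A_-A_+$, where $A_-$ is block lower triangular with block diagonal $D$, and $A_+$ is unit block upper triangular. By (3), the Schur complements and the inverses of their leading blocks have norm at most $L^C$. The same is then true of $A_-$, $D^{-1}$, $A_+$ and $A_+^{-1}=A^{-1}A_-$.

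Put $E=\operatorname{diag}(\varepsilon I,\varepsilon^2I,\dots,\varepsilon^bI)$ and $B=E^2D^{-1}$. Take $\varepsilon=L^{-C_1}$ with $C_1$ large. The matrix $H$ is lower triangular and within $L^C\varepsilon^2$ of $I$. Thus $Y=D^{-1}H^{-1}A_-$ is block lower triangular, with diagonal blocks within $L^C\varepsilon^2$ of $I$. By (11),
$$A_+QA_+^{-1}=I-E\,(E^{-1}A_+E)(EYE^{-1})\,E.$$
Both conjugations multiply each nonzero off-diagonal block by at most $\varepsilon$. The product of the two parentheses is therefore within $1/4$ of $I$, and
$$\|A_+QA_+^{-1}x\|^2\le\|x\|^2-\big(\tfrac32-2\varepsilon^2\big)\|Ex\|^2\le(1-\varepsilon^{2b})\|x\|^2.$$
Hence $\tau\le2\varepsilon^{-2b}$. A product over part of one cycle has norm at most $\prod_k(1+\|B_k\|\|U_k\|)\le2$, so $\Omega\le4\|A_+\|\|A_+^{-1}\|$. □

Combining this with Theorem 2 determines the exponent.

**Corollary 1.** *In the setting of Theorem 2, let $\tau_M$ be the infimum of $\tau$ over stable designs with $S\le LM$ and $\Omega\le L^{C_0}$. With probability at least $1-1/L$, for all $1\le M\le L$,*
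$$\frac{cL}{M\log^{12}L}-C\log L\ \le\ \log\tau_M\ \le\ \frac{CL\log L}{M}.$$

### 4.2. Computational Complexity

For comparison, a standard energy argument gives the rate of CD-ILMS on the same data. Write $\widetilde w_t=w^o-w_t$.

**Proposition 3 (Random Masks).** *Let $A$ have full column rank and condition number $\kappa$. With $\mu=\|A\|^{-2}$, $p>0$ and noise-free data, CD-ILMS has nonincreasing mean-square error, and*
$$\mathsf E\|\widetilde w_t\|^2\le\Big(1-\frac1{2\kappa^2(p^{-1}+K^2)}\Big)^t\|\widetilde w_0\|^2.$$

**Proof.** Let $x_0,\dots,x_K$ be the errors in one cycle, condition on $x_0$, and put $\Sigma=\sum_k\mathsf E\|U_kx_{k-1}\|^2$. Since $\mathsf E\Pi_{k,t}=\mathsf E\Pi_{k,t}^2=pI$,
$$\mathsf E\|x_k\|^2\le\mathsf E\|x_{k-1}\|^2-p\mu\,\mathsf E\|U_kx_{k-1}\|^2,\qquad\sum_k\mathsf E\|x_k-x_{k-1}\|^2\le p\mu\Sigma.$$
The second inequality gives $\mathsf E\|x_k-x_0\|^2\le Kp\mu\Sigma$. Hence $\|Ax_0\|^2\le2(1+K^2p)\Sigma$. Summing the first inequality over $k$ proves the claim. □

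**Remark 2.** Take $p=M/L$. On the event (3), CD-ILMS needs polynomially many cycles, with $LM$ coordinate updates per cycle on average. If $M\le L^{1-\epsilon}$ for a fixed $\epsilon>0$, every fixed design with that budget has a superpolynomial time constant or superpolynomial transients. The invariance of total work found in [1] therefore has no counterpart for fixed masks in this model.

**Remark 3.** The obstruction also occurs for well-conditioned data. For $K=1$ and $N=2L$, the condition number is bounded by a constant with high probability [18], so CD-ILMS halves its error in $O(L/M)$ iterations. Theorem 1 still applies with $n=L$.

**Remark 4.** Randomness helps only if it reaches enough entries. Suppose that the gains are integrable, independent over nodes and time, and identically distributed in time, and that only $S$ entries are ever nonzero. The mean error then follows (1) with gain $\mathsf EB$, so its time constant and amplification obey (10). This covers CD-ILMS with entry-dependent missing probabilities when all but $S$ entries are permanently unavailable.

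## 5. Conclusions

For square systems with static Gaussian regressors and polynomial transients, the best fixed incremental design has a time constant exponential in $L^2/S$, up to logarithmic factors in the exponent. Neither large steps nor the choice of cycle avoids this. Under the hypotheses of Theorem 1, a stretched-exponential bound also survives arbitrary linear memory. Each individual update may be sparse, but fast convergence requires that the updates together reach nearly all of the gain matrix, up to logarithmic factors.

The bounds are asymptotic, and the powers 12 and 13 have not been optimized. They do not cover deterministic time-varying gains or general overdetermined rings.
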